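# THE EXACT REDUNDANCY OF BISECTION IN DIAGONAL GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Diagonal methods evaluate the objective function at two opposite vertices of every box they generate. We ask how few evaluations are needed if an $N$-dimensional cube is bisected across longest edges in cyclic order, but the diagonals may be chosen freely. We prove that every adaptive partition into $k$ boxes requires at least $(3-2^{1-N})2^{-N}k$ evaluations. A simple parity rule attains this bound asymptotically on uniform partitions, whereas the usual parallel diagonals always require more than $k$. We then compare the rule with the non-redundant trisection strategy, in the limit of high accuracy, for smooth functions with nondegenerate interior global minimizers and a fixed estimate of the Lipschitz constant. Bisection needs fewer evaluations for every $N\ge2$, by a factor exponential in $N$. For the method using first derivatives this is proved when the estimate exceeds the Lipschitz constant by a sufficiently large absolute factor. For the method without derivatives it is proved for every factor above $\sqrt2$, on logarithmic average over the accuracy.

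## 1. INTRODUCTION

We consider the problem of finding

$$f^*=\min\{f(x):x\in D\},\qquad D=[0,1]^N,\quad N\ge2, \tag{1.1}$$

where $f$ is continuously differentiable and satisfies

$$|\langle\nabla f(x)-\nabla f(y),x-y\rangle|\le L\|x-y\|^2\qquad\forall x,y\in D. \tag{1.2}$$

A diagonal algorithm (see [1, 2]) divides $D$ adaptively into hyperintervals, called boxes below. It judges each box by the results of two *trials*, that is, evaluations of $f$ and possibly of $\nabla f$, at the ends of a main diagonal. Trials are expensive, so their results are stored and shared between boxes.

In Sergeyev's method [1] boxes are halved, and each diagonal joins the lowest vertex of its box to the highest. It is observed there that a trial point can then serve two boxes. Later work [3, 4] showed that bisection, in its traditional form, makes many redundant trials. It was replaced by a trisection strategy in which one point serves up to $2^N$ boxes. This *non-redundant* strategy is used both without derivatives [4] and with them [5].

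On the one hand, bisection produces boxes of better shape than trisection, as noted in [6]. On the other hand, sampling at the ends of a diagonal is regarded as unsuitable for it (see [6, 7]). The methods [6, 8] therefore move one or both trial points inside the box, where neighbours cannot share them.

A box, however, has $2^{N-1}$ main diagonals. How much of the redundancy comes from bisection itself, and how much from the choice of diagonals? We have not found this question in the literature. To state the answer, let $T$ be the number of trials spent on a partition into $k$ boxes. The ratio $2^NT/k$ is at least $2$ for every strategy, and trisection approaches this value on uniform partitions. For the scheme of [1] it exceeds $2^N$. We show that its infimum over all partitions generated as in [1], and all choices of diagonals, is exactly

$$\rho=3-2^{1-N}. \tag{1.3}$$

Thus the redundancy inherent in bisection is a factor smaller than $3/2$. Under the assumptions of Sect. 5 and 6, the better shape of the boxes more than repays it.

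Sect. 2 fixes the notation. Sect. 3 introduces the parity rule, and Sect. 4 proves the lower bound. Sect. 5 describes the algorithms to be compared, and Sect. 6 counts their trials. Sect. 7 contains the conclusions.

## 2. PARTITIONS AND TRIAL POINTS

Let $q\ge2$. In *$q$-section* a box is cut into $q$ equal parts across its longest edge, ties going to the smallest coordinate index. The partitions of [1] correspond to $q=2$ and those of [3–5] to $q=3$.

A box obtained from $D$ by $t$ successive cuts has *level* $t$. Write $t=nN+j$ with $0\le j<N$. The edges of such a box have lengths $q^{-n_l}$, where $n_l=n+1$ for $l\le j$ and $n_l=n$ for $l>j$. Its next cut has direction $j+1$, its volume is $q^{-t}$, and its diagonal has length

$$d_t=q^{-n}(N-j+jq^{-2})^{1/2}. \tag{2.1}$$

A *run* is a finite sequence of cuts starting from $D$. Its boxes form a tree, whose $k$ leaves are the *final* boxes. If $\Omega_t$ is the union of the boxes of level $t$ that have been cut, then

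$$k=1+(q-1)\sum_{t\ge0}q^t\operatorname{vol}\Omega_t. \tag{2.2}$$

Every box of the run, final or not, is assigned a main diagonal, since the algorithm has to judge it. The assignment is arbitrary and may even use knowledge of the whole run. Let $E$ be the set of ends of these diagonals and $T=|E|$.

A *flag* of a box $B$ is a pair $(x,\sigma)\in E\times\{-1,1\}^N$ such that $x+s\sigma\in B$ for all small $s>0$. Equivalently, $x\in E\cap B$, with $\sigma_l=1$ whenever $x_l$ is the lower end of the $l$-th edge of $B$, and $\sigma_l=-1$ whenever it is the upper end. Denote the set of flags by $F(B)$.

When $B$ is cut, $F(B)$ is the disjoint union of the flag sets of its parts. The ends of the diagonal of $B$ give two flags with opposite sign vectors. A point of $E$ gives at most $2^N$ flags of $D$, and a vertex of $D$ gives only one. Consequently

$$2k\le|F(D)|\le2^NT-1. \tag{2.3}$$

**Remark 1.** With the parallel diagonals of [1] we have $T\ge k+1$. Indeed, the lowest vertices of the final boxes are distinct, and none of them is $(1,\dots,1)$.

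## 3. THE PARITY RULE

In this section and the next, $q=2$. The $l$-th edge of a box has the form $[m_l2^{-n_l},(m_l+1)2^{-n_l}]$. Let $a_l$ be its end with even numerator and $b_l$ its end with odd numerator. The *parity rule* assigns to the box the diagonal joining its *even vertex* $a$ and its *odd vertex* $b$.

If the box is cut in direction $i$, its halves receive the diagonals $[a,v]$ and $[u,v]$, where

$$u=(a_1,\dots,a_{i-1},b_i,a_{i+1},\dots,a_N),\qquad v=\Big(b_1,\dots,b_{i-1},\frac{a_i+b_i}2,b_{i+1},\dots,b_N\Big). \tag{3.1}$$

As in [1], a cut costs at most two trials. The indexation of [1] stores the binary digits of the numbers $m_l$, so the diagonal is read from their last digits without additional memory.

**Remark 2.** On a single uniform grid this pattern of diagonals is known. It underlies Todd's Union Jack triangulation [9], and the trisection of [3] produces it too. Trisection preserves the parity of old vertices. Bisection does not, and we must count the resulting loss.

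**Theorem 1.** *Let the final boxes be all $k=2^t$ boxes of level $t\ge2N-1$. Then the parity rule uses*

$$T=\prod_{l=1}^N(2^{n_l-1}+1)+(2-2^{1-N})2^{t-N}$$

*trials. In particular, $2^NT/k\to\rho$ as $t\to\infty$.*

**Proof.** The product counts the even vertices of level $t$. These include the even vertices of all earlier levels. They also include the odd vertices of levels $s\le t-N$, because every direction has been cut since then.

For $t-N<s\le t$ there are $2^{s-N}$ odd vertices of level $s$. The denominators of their coordinates, in lowest terms, determine $s$. None of them is an even vertex of level $t$, because some direction has not been cut since level $s$. Summation over $s$ gives the second term. ∎

For adaptive runs we shall use the following estimate. Let $\Omega_t^+$ be the closed $2d_t$-neighbourhood of $\Omega_t$ in $\mathbb R^N$.

**Lemma 1.** *For every run with the parity rule,*

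$$T\le2^N+\rho\,2^{-N}\sum_{t\ge0}2^t\operatorname{vol}\Omega_t^+.$$

**Proof.** The two initial trials and the cuts at levels $t\le N-2$ give at most $2^N$ points. Fix $t\ge N-1$, let $i$ be the direction of the cuts at this level, and use the coordinates $y_l=2^{n_l}x_l$.

For a point $v$ from (3.1), $y_i\in\mathbb Z+\frac12$ and the other coordinates are odd. This allows $2^{N+1}$ classes modulo $4\mathbb Z^N$. For a point $u$, $y_i$ is odd and the other coordinates are even, which allows $2^N$ classes.

In two of the latter classes $y_l\equiv2\pmod4$ for all $l\ne i$. The preceding $N-1$ cuts used each direction $l\neq i$ once. Hence such a point $u$ is the odd vertex of the ancestor of level $t-N+1$, and it has already been evaluated.

The new trials of this level therefore lie in $3\cdot2^N-2=\rho2^N$ classes. Within one class, the cubes $y+(-2,2)^N$ centred at these trials are disjoint. In the original coordinates each has volume $4^N2^{-t}$ and lies in $\Omega_t^+$. The estimate follows. ∎

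## 4. A LOWER BOUND FOR ALL CHOICES OF DIAGONALS

Fix a bisection run and any assignment of diagonals. For a box $B$ of the run, let $k(B)$ and $h(B)$ be the number of leaves and the height of the subtree rooted at $B$. Final boxes have height $0$.

Put $e(B)=0$ if every box cut in this subtree has halves of equal heights, and $e(B)=1$ otherwise. If $e(B)=0$, then $k(B)=2^{h(B)}$.

A direction is *free* for $B$ if no cut in the subtree uses it. Let $U$ be a nonempty set of free directions, and write $\sigma_U$ for the restriction of $\sigma$ to $U$. Denote by $c_U(B)$ the number of distinct pairs $\{\sigma_U,-\sigma_U\}$ arising from the flags $(x,\sigma)\in F(B)$.

**Lemma 2.** *Let a box be cut in direction $i$ into halves $B'$ and $B''$, where $h(B')<h(B'')$ and $h(B')\le N-2$. Then $i$ and some direction $l\ne i$ are free for $B'$, and there are flags $(y,\sigma),(z,\sigma')\in F(B')$ such that $y,z$ lie on the common facet of the halves and*

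$$\sigma_i=\sigma_i',\qquad\sigma_l\ne\sigma'_l.$$

**Proof.** Put $h=h(B')$. The cuts in $B'$ have directions $i+1,\dots,i+h$ modulo $N$. Since $h+1<N$, the directions $i$ and $l=i+h+1$ are distinct and free for $B'$.

Some box lying $h$ levels below $B''$ is cut, necessarily in direction $l$. It has the same $l$-th edge as $B'$, and its two halves have the same $i$-th edge as $B''$. Each of these halves therefore has one end of its diagonal on the common facet of $B'$ and $B''$. Call this end $y$ for the lower half and $z$ for the upper half.

Then $y_l$ is not the upper end of the $l$-th edge of $B'$, and $z_l$ is not its lower end. So $B'$ has a flag at $y$ with $\sigma_l=1$ and a flag at $z$ with $\sigma_l'=-1$. Both points lie on the same facet, whence $\sigma_i=\sigma_i'$. ∎

**Lemma 3.** *If $h(B)\le N-1$, then for every nonempty set $U$ of directions free for $B$,*

$$|F(B)|\ge3k(B)-2+c_U(B)+e(B). \tag{4.1}$$

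**Proof.** We use induction on $h(B)$, for all $U$ simultaneously. If $B$ is final, the two flags at the ends of its diagonal give the same pair $\{\sigma_U,-\sigma_U\}$. Hence $|F(B)|\ge c_U(B)+1$, which is (4.1).

Suppose that $B$ is cut in direction $i$ into a lower half $B^-$ and an upper half $B^+$. Then $i\notin U$, and the directions in $V=U\cup\{i\}$ are free for both halves. Put

$$C^-=\{-\sigma_i\sigma_U:(x,\sigma)\in F(B^-)\},\qquad C^+=\{\sigma_i\sigma_U:(x,\sigma)\in F(B^+)\}.$$

The vector $\sigma_i\sigma_U$ and the pair $\{\sigma_V,-\sigma_V\}$ determine each other, so $|C^\pm|=c_V(B^\pm)$.

Consider a flag $(x,\sigma)$ of either half with $x$ on the common facet. Reversing $\sigma_i$ gives a flag of the other half, and therefore

$$\sigma_U\in C^-\cap C^+. \tag{4.2}$$

Such a flag exists, because the diagonal of $B^-$ has an end on this facet.

Next consider the diagonal of $B$ itself. Its ends give a flag of $B^-$ with a sign vector $\tau$, where $\tau_i=1$, and a flag of $B^+$ with the sign vector $-\tau$. Thus $C^-\cup C^+$ contains both $-\tau_U$ and $\tau_U$, which are different since $U\ne\emptyset$. This union also meets each of the $c_U(B)$ pairs, so

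$$|C^-\cup C^+|\ge c_U(B)+1.$$

Applying the induction hypothesis to both halves with the set $V$ and adding, we obtain

$$|F(B)|\ge3k(B)-3+c_U(B)+|C^-\cap C^+|+e(B^-)+e(B^+). \tag{4.3}$$

If the halves have equal heights, then $e(B)\le e(B^-)+e(B^+)$, and (4.1) follows from (4.2) and (4.3).

Otherwise it suffices to gain one more unit. Let $B'$ be the half of smaller height, and take $l,\sigma,\sigma'$ from Lemma 2. There are two cases.

- If $\sigma_U\ne\sigma_U'$, then $|C^-\cap C^+|\ge2$ by (4.2).
- If $\sigma_U=\sigma_U'$, then $\sigma$ and $\sigma'$ agree on $V$ and differ at $l$. Hence $c_{V\cup\{l\}}(B')\ge c_V(B')+1$. Using the induction hypothesis for $B'$ with $V\cup\{l\}$ instead of $V$ adds one to the right-hand side of (4.3).

In both cases (4.1) holds. ∎

**Theorem 2.** *For every bisection run and every assignment of diagonals,*

$$T\ge(3-2^{1-N})\,2^{-N}k.$$

*The constant cannot be increased.*

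**Proof.** If $h(D)\le N-1$, then (2.3) and Lemma 3 with $U=\{N\}$ give $2^NT\ge3k$.

Suppose that $h(D)\ge N$. Consider the boxes $B$ of height at most $N-1$ whose parents have height at least $N$. They partition $D$. By (2.3) it is enough to show that $|F(B)|\ge\rho k(B)$ for each of them. Let $i$ be the direction in which the parent of $B$ was cut.

If $h(B)\le N-2$, the other half of the parent has height at least $N-1$. Lemma 2 gives $c_{\{i,l\}}(B)=2$, and Lemma 3 gives $|F(B)|\ge3k(B)$.

If $h(B)=N-1$, apply Lemma 3 with $U=\{i\}$. For $e(B)=1$ we again obtain $|F(B)|\ge3k(B)$. For $e(B)=0$ we have $k(B)=2^{N-1}$, and so

$$|F(B)|\ge3k(B)-1=\rho k(B).$$

Sharpness follows from Theorem 1. ∎

## 5. THE ALGORITHMS

Different strategies need different numbers of boxes to solve the same problem. We therefore compare them within a common algorithm. A *strategy* consists of a number $q$ and of rules for choosing diagonals and breaking ties, all independent of the accuracy $\varepsilon>0$. The algorithm starts from the single box $D$.

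**Step 1.** Assign a diagonal to each new box. Execute the trials at its ends that are not yet stored, and compute its characteristic.

**Step 2.** Select a box of the current partition with the least characteristic.

**Step 3.** If the stopping rule holds, stop. Otherwise cut the selected box and return to Step 1.

We study two versions. Below, $[a,b]$ is the diagonal of a box $B$, $d$ is its length, and $x_B$ is its midpoint.

*Version I* uses the derivative $f'$ in the direction $b-a$ and a fixed $\mu>L$. Its characteristic is

$$R(B)=\min_{0\le y\le d}\max\Big\{f(a)+f'(a)y-\frac\mu2y^2,\ f(b)+f'(b)(y-d)-\frac\mu2(y-d)^2\Big\}.$$

It stops when the selected box has $d\le\varepsilon$. These are the characteristic and the stopping rule of [1] when the parameter $\xi$ of that paper is at least $L$. In that case all the local estimates of [1] equal $\mu=r\xi$, where $r$ is the reliability parameter.

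By (1.2), for any choice of the diagonal,

$$\min_{[a,b]}f-\frac{\mu+L}8d^2\le R(B)\le f(x_B)-\frac{\mu-L}8d^2. \tag{5.1}$$

For the first inequality, use at each $y$ the parabola based at the nearer end. For the second, take $y=d/2$.

*Version II* uses the characteristic (see [2, 4])

$$R_0(B)=\tfrac12\big(f(a)+f(b)-\nu d\big),\qquad\nu>\sqrt2L_0,$$

where $\nu$ is fixed and $L_0$ is a Lipschitz constant of $f$. It stops when the least value found, $f_{\rm best}$, exceeds the least characteristic by at most $\varepsilon$. As in [4], the inequality $\|a-x\|+\|b-x\|\le\sqrt2d$ for $x\in B$ gives

$$R_0(B)\le\min_Bf-\tfrac12(\nu-\sqrt2L_0)d. \tag{5.2}$$

Both versions terminate, since they cut only boxes with $d>\varepsilon$ and $d>2\varepsilon/\nu$, respectively.

## 6. THE NUMBER OF TRIALS

Throughout this section we assume (1.2) and the following condition.

**(A)** The global minimizers $x^1,\dots,x^m$ are finite in number and interior to $D$. At each $x^p$ the function $f$ is twice differentiable, with a positive definite Hessian $H_p$.

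We count boxes by volumes of ellipsoids, as is done in studies of the cluster effect [10, 11]. Put

$$\psi(x)=\min_p\langle H_p(x-x^p),x-x^p\rangle^{1/2},\qquad A=\omega_N\sum_p(\det H_p)^{-1/2},$$

where $\omega_N$ is the volume of the unit ball. The function $\psi$ is $\sqrt L$-Lipschitz, because $\|H_p\|\le L$. For small $s$, the set $\{\psi\le s\}$ lies in $D$ and has volume $As^N$. On $D$ the conditions $\psi\to0$ and $f\to f^*$ are equivalent, and in this limit

$$f-f^*=(1+o(1))\,\psi^2/2. \tag{6.1}$$

The shapes of the boxes enter through the numbers

$$w_q(j)=q^j(N-j+jq^{-2})^{N/2},\qquad S_q=\sum_{j=0}^{N-1}w_q(j).$$

By (2.1), $q^td_t^N=w_q(t\bmod N)$. Define

$$K_2=\frac{\rho S_2}{\ln2},\qquad K_q=\frac{2(q-1)S_q}{\ln q}\quad(q\ge3),\qquad G_N=\frac{K_3}{K_2}.$$

**Lemma 4.** *For every $N\ge2$ we have $K_2<K_3<K_4<\cdots$. Moreover, $G_N^{1/N}\to1.181\ldots$ as $N\to\infty$.*

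**Proof.** We have $w_q(j)=(Ng_q(j/N))^{N/2}$, where

$$g_q(\theta)=q^{2\theta}(1-\theta+\theta q^{-2}),\qquad0\le\theta\le1.$$

Here $g_1=1$ and $\partial g_q/\partial q=2\theta(1-\theta)q^{2\theta-1}(1-q^{-2})\ge0$ for $q\ge1$. Thus $w_q(j)\ge w_q(0)$, and $S_q$ increases with $q$. Since $(q-1)/\ln q$ also increases, $K_3<K_4<\cdots$.

The function $\ln(g_3/g_2)$ vanishes at $0$ and $1$ and equals $\ln(4/3)$ at $1/2$. It is concave, because its second derivative is $(4/3-\theta)^{-2}-(9/8-\theta)^{-2}<0$. Hence it is at least $(2/N)\ln(4/3)$ on $[1/N,1-1/N]$, and $w_3(j)\ge\frac43w_2(j)$ for $1\le j<N$. Since $w_3(0)=w_2(0)\le S_2/N$ and $2^8>3^5$,

$$G_N=\frac{4\ln2}{\rho\ln3}\cdot\frac{S_3}{S_2}>\frac5{2\rho}\Big(\frac43-\frac1{3N}\Big).$$

The right-hand side equals $7/6$ for $N=2$ and exceeds $55/54$ for $N\ge3$.

Finally, $S_q$ lies between its largest term and $N$ times that term. So $G_N^{1/N}\to(\max g_3/\max g_2)^{1/2}$. Differentiation gives

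$$\max g_q=\frac{(1-q^{-2})\,q^{2q^2/(q^2-1)}}{2e\ln q},$$

which is $1.2637\ldots$ for $q=2$ and $1.762\ldots$ for $q=3$. ∎

**Theorem 3.** *Assume (1.2) and (A), and consider Version I with $\mu>4L$. Put $\eta=\sqrt{L/\mu}$ and $\Lambda(\varepsilon)=A(\sqrt\mu/4)^N\ln(1/\varepsilon)$. Then, as $\varepsilon\to0$:*

*(i) bisection with the parity rule has $\limsup T/\Lambda\le(1+7\eta)^NK_2$;*

*(ii) every $q$-section strategy has $\liminf T/\Lambda\ge(1-2\eta)^NK_q$;*

*(iii) bisection with the diagonals of [1] has $\liminf T/\Lambda\ge(1-2\eta)^N(2^N/\rho)K_2$.*

**Proof.** If $B$ contains a global minimizer, the gradient vanishes at that point, so $f(x_B)\le f^*+Ld^2/8$. Since $\eta<1/2$, (5.1) gives

$$R(B)\le f^*-\eta\mu d^2/8. \tag{6.2}$$

Every selected box therefore has $R<f^*$. By (5.1) and (6.1), a box cut at level $t$ contains a point where $\psi\le(1+o(1))\sqrt{\mu+L}\,d_t/2$ as $t\to\infty$. Every point of $\Omega_t^+$ is within $3d_t$ of such a point. As $\sqrt{1+\eta^2}<1+\eta$, for all large $t$, independently of $\varepsilon$,

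$$\Omega_t^+\subset\{\psi\le(1+7\eta)\sqrt\mu\,d_t/2\}. \tag{6.3}$$

For the opposite estimate, put $Y_t=\{\psi\le(1-2\eta)\sqrt\mu\,d_t/2\}$. If a box $B$ of level $t$ meets $Y_t$, then $\psi(x_B)\le(1-\eta)\sqrt\mu\,d_t/2$. Hence

$$R(B)\le f^*-\big(2\eta(1-\eta)-o(1)\big)\mu d_t^2/8,$$

and (6.2) holds as soon as $t\ge t_0$, for some $t_0$ independent of $\varepsilon$.

The sets $Y_t$ decrease with $t$, so (6.2) also holds for the ancestors of $B$ of level at least $t_0$. There are finitely many boxes of level less than $t_0$, and those containing no global minimizer miss $Y_t$ for large $t$. Thus there is $t_1\ge t_0$, independent of $\varepsilon$, such that for $t\ge t_1$ the box $B$ and all its ancestors satisfy (6.2).

When the algorithm stops, (5.1) applied to the selected box shows that all final boxes have $R>f^*-\mu\varepsilon^2/4$. So a box satisfying (6.2) with $d\ge\varepsilon\sqrt{2/\eta}$ is not final. Descending from $D$ to $B$, we conclude that

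$$Y_t\subset\Omega_t\qquad\text{if }t\ge t_1\text{ and }d_t\ge\varepsilon\sqrt{2/\eta}. \tag{6.4}$$

For every fixed $C>0$, (2.1) gives

$$\sum_{t\ge0:\ d_t\ge C\varepsilon}q^td_t^N=\frac{S_q}{\ln q}\ln\frac1\varepsilon+O(1).$$

Since $\Omega_t$ is empty for $d_t\le\varepsilon$, assertion (i) follows from Lemma 1 and (6.3). From (2.2) and (6.4) we get

$$\liminf k/\Lambda\ge(1-2\eta)^N2^N(q-1)S_q/\ln q.$$

Now (ii) follows from Theorem 2 for $q=2$ and from (2.3) for $q\ge3$. Assertion (iii) follows from Remark 1. ∎

**Corollary.** *There are absolute constants $\kappa>4$ and $\beta>1$ with the following property. Assume (1.2), (A) and $\mu\ge\kappa L$. Let $T_{\rm par}$ be the number of trials of Version I with the parity rule, and $T_q$ the number with any $q$-section strategy, $q\ge3$. Then, for every $N\ge2$,*

$$\liminf_{\varepsilon\to0}\frac{T_q}{T_{\rm par}}\ge G_N\Big(\frac{1-2\eta}{1+7\eta}\Big)^N\ge\beta^N.$$

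**Proof.** Apply Theorem 3 and Lemma 4. The latter implies $\inf_{N\ge2}G_N^{1/N}>1$. ∎

**Remark 3.** The comparison is made at equal guaranteed accuracy. By (5.1), the minimum of $f$ on the last selected diagonal is less than $f^*+(\mu+L)\varepsilon^2/8$. The value at the nearer end exceeds this minimum by at most $L\varepsilon^2/8$. Hence $f_{\rm best}-f^*\le(\mu+2L)\varepsilon^2/8$ for every strategy.

For Version II no large parameter is needed. The quantity $\varepsilon^{N/2}T(\varepsilon)$ may oscillate, so we introduce its logarithmic mean

$$M(\varepsilon)=\frac1{\ln(1/\varepsilon)}\int_\varepsilon^1\delta^{N/2}T(\delta)\,\frac{d\delta}\delta.$$

**Theorem 4.** *Assume (1.2) and (A), and consider Version II with any $\nu>\sqrt2L_0$. There is a constant $C_0>0$, depending only on $f$ and $\nu$, such that, as $\varepsilon\to0$:*

*(i) bisection with the parity rule has $2^NT/k\to\rho$ and $M\to C_0K_2$;*

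*(ii) every $q$-section strategy has $\liminf M\ge C_0K_q$;*

*(iii) bisection with the diagonals of [1] has $\liminf M\ge(2^N/\rho)C_0K_2$.*

**Proof.** Fix $\gamma\in(0,1)$. We claim that, for small $\varepsilon$, every box that is cut has $R_0<f^*-(1-\gamma)\varepsilon$. Suppose that the least characteristic is at least this number. By (5.2), a current box containing $x^1$ has $d=O(\varepsilon)$. Hence $f_{\rm best}-f^*\le Ld^2/2<\gamma\varepsilon$, and the algorithm stops. This proves the claim.

A box cut at level $t$ thus contains a point where $f-f^*<\nu d_t/2-(1-\gamma)\varepsilon$. There $\psi=O(d_t^{1/2})$, so a displacement of at most $3d_t$ changes $\psi^2$ by $O(d_t^{3/2})$. By (6.1), for all large $t$, uniformly in small $\varepsilon$,

$$\Omega_t^+\subset\{\psi^2\le(1+\gamma)\nu d_t-2(1-\gamma)\varepsilon\}. \tag{6.5}$$

Conversely, let a box $B$ of level $t$ meet $Z_t=\{\psi^2\le(1-\gamma)\nu d_t-2\varepsilon\}$. The same estimates give

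$$R_0(B)\le\max_Bf-\nu d_t/2\le f^*-\varepsilon-\gamma\nu d_t/2+o(d_t).$$

This is less than $f^*-\varepsilon$ for $t\ge t_0(\gamma)$. As in Theorem 3, for $t\ge t_1(\gamma)$ each ancestor of $B$ either has a level $s\ge t_0$ and meets $Z_s$, or has a level less than $t_0$ and contains a global minimizer. In the second case (5.2) gives $R_0<f^*-\varepsilon$ for small $\varepsilon$. By the stopping rule, no final box has $R_0<f^*-\varepsilon$. Therefore

$$Z_t\subset\Omega_t\qquad(t\ge t_1). \tag{6.6}$$

Extend (2.1) to all integers $t$, and put

$$\chi(y)=y^{-N}(y-1)_+^{N/2},\qquad\Phi_q(z)=\sum_{t\in\mathbb Z}w_q(t\bmod N)\,\chi(d_t/z).$$

Since $\chi(y)\le y^{-N/2}$ and $\chi(y)=0$ for $y\le1$, the series converges locally uniformly for $z>0$. Its terms with $t<t_1$ sum to $O(z^{N/2})$. The function $\Phi_q$ is positive and continuous, and $\Phi_q(qz)=\Phi_q(z)$. So it is bounded away from zero and uniformly continuous in $\ln z$. Furthermore,

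$$q^t(d_t-z)_+^{N/2}=z^{-N/2}w_q(t\bmod N)\,\chi(d_t/z).$$

Take volumes in (6.5) and (6.6), multiply by $q^t$ and sum. Letting $\varepsilon\to0$ and then $\gamma\to0$, we find that both $\sum q^t\operatorname{vol}\Omega_t$ and $\sum q^t\operatorname{vol}\Omega_t^+$ equal

$$(1+o(1))\,A\Big(\frac{\nu^2}{2\varepsilon}\Big)^{N/2}\Phi_q(2\varepsilon/\nu). \tag{6.7}$$

For the parity rule, (2.2), Lemma 1 and Theorem 2 now give $2^NT/k\to\rho$.

The mean of $\Phi_q$ over a period in $\ln z$ is $IS_q/\ln q$, where $I=\int_1^\infty\chi(y)\,dy/y$. Put $C_0=AI(\nu^2/8)^{N/2}$. By (2.2) and (6.7), the logarithmic mean of $\varepsilon^{N/2}k$ tends to $2^NC_0(q-1)S_q/\ln q$. This completes (i). Theorem 2 and (2.3) give (ii), and Remark 1 gives (iii). ∎

The table lists the gains of the parity rule guaranteed by Theorem 4, rounded. They are also the limits, as $\mu/L\to\infty$, of the gains guaranteed by Theorem 3.

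| $N$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| over the scheme of [1], $2^N/\rho$ | 1.60 | 2.91 | 5.57 | 21.6 | 342 |
| over trisection, $G_N$ | 1.20 | 1.26 | 1.39 | 1.79 | 3.17 |

**Remark 4.** The constant $\kappa$ furnished by our proof is large. We make no claim about the comparison with trisection in Version I for moderate $\mu/L$, or in either version with adaptive estimates of the Lipschitz constants. Theorem 2 and Lemma 1 hold however the boxes are selected.

## 7. CONCLUSION

We have studied the choice of diagonals in the bisection scheme of [1], with the following results:

(i) every run ending with $k$ boxes needs at least $(3-2^{1-N})2^{-N}k$ trials, whichever diagonals are used;

(ii) the parity rule attains this bound asymptotically on uniform partitions and, under (1.2) and (A), on the adaptive runs of the method without derivatives;

(iii) under the assumptions and in the asymptotic senses of the Corollary and Theorem 4, the parity rule needs fewer trials than every $q$-section strategy with $q\ge3$, including the non-redundant strategy of [3]. The gain grows exponentially with the dimension.

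## REFERENCES

1. Ya. D. Sergeyev, Multidimensional global optimization using the first derivatives, *Comput. Math. Math. Phys.* 39 (1999), 711–720.
2. J. D. Pintér, *Global Optimization in Action*, Kluwer, Dordrecht, 1996.
3. Ya. D. Sergeyev, An efficient strategy for adaptive partition of $N$-dimensional intervals in the framework of diagonal algorithms, *J. Optim. Theory Appl.* 107 (2000), 145–168.
4. Ya. D. Sergeyev and D. E. Kvasov, Global search based on efficient diagonal partitions and a set of Lipschitz constants, *SIAM J. Optim.* 16 (2006), 910–937.
5. Ya. D. Sergeyev and D. E. Kvasov, A deterministic global optimization using smooth diagonal auxiliary functions, *Commun. Nonlinear Sci. Numer. Simul.* 21 (2015), 99–111.
6. R. Paulavičius, L. Chiter and J. Žilinskas, Global optimization based on bisection of rectangles, function values at diagonals, and a set of Lipschitz constants, *J. Global Optim.* 71 (2018), 5–20.
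7. L. Stripinis and R. Paulavičius, An empirical study of various candidate selection and partitioning techniques in the DIRECT framework, arXiv:2109.14912.
8. N. Guessoum and L. Chiter, Diagonal partitioning strategy using bisection of rectangles and a novel sampling scheme, preprint, Optimization Online, 2023.
9. M. J. Todd, Union Jack triangulations, in *Fixed Points: Algorithms and Applications* (S. Karamardian, ed.), Academic Press, New York, 1977, 315–336.
10. K. Du and R. B. Kearfott, The cluster problem in multivariate global optimization, *J. Global Optim.* 5 (1994), 253–265.
11. A. Wechsung, S. D. Schaber and P. I. Barton, The cluster problem revisited, *J. Global Optim.* 58 (2014), 429–438.
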